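# STOCHASTIC CONVEX PROGRAMMING: RANDOM MASSES AND INDUCED FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible two-stage stochastic convex program, with bounded decision sets and $n$ first-stage variables, is replaced by a discrete program on $N$ independently sampled scenarios. The induced constraints of the discrete program do not depend on the masses given to the scenarios. Nevertheless, the masses can decide whether its least-norm solution admits recourse in a new scenario. For masses drawn uniformly from the simplex, the probability of failure is shown to be at most $4n/(N+1)$, whatever the second stage may be. For equal masses, there is a nonatomic program with $n=2$ whose sampled solution almost surely admits, for all large $N$, no recourse outside the sample. If equal masses are mixed with a proportion $\delta$ of random ones, the worst-case probability of failure has the exact order $\min\{1,\,n\log(e/\delta)/N\}$ for $n\geq2$.

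## 1. Introduction.

We work with the two-stage model of Rockafellar and Wets [1]. The data are a probability space $(S,\Sigma,\sigma)$, nonempty closed convex sets $C_1\subset R^{n_1}$ and $C_2\subset R^{n_2}$, and finite convex functions $f_{1i}$ and $f_{2i}(s,\cdot,\cdot)$. As functions of $s$, the $f_{2i}(s,x_1,x_2)$ are measurable, summable for $i=0$ and bounded for $i\geq1$. Problem P asks for the minimum of

$$f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds)\tag{1.1}$$

over $x_1\in K_1$ and $x_2\in\mathscr L^\infty_{n_2}$ with $x_2(s)\in\Gamma(s,x_1)$ almost surely, where

$$K_1=\{x_1\in C_1\mid f_{1i}(x_1)\leq0,\ i=1,\dots,m_1\},$$

$$\Gamma(s,x_1)=\{x_2\in C_2\mid f_{2i}(s,x_1,x_2)\leq0,\ i=1,\dots,m_2\}.$$

It is *strictly feasible* if the inequalities can all be met with a fixed positive margin. We assume throughout that P is feasible and that $C_1$ and $C_2$ are bounded, and we write $n=n_1$. Relatively complete recourse is not assumed.

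As in [1, §4], let $\omega(x_1)=\{s\in S\mid\Gamma(s,x_1)\neq\emptyset\}$. The *probability of failure* of $x_1$ is

$$V(x_1)=1-\sigma[\omega(x_1)].\tag{1.2}$$

It vanishes precisely on the $\sigma$-induced feasible set $K_2^\sigma$. Put

$$Q(s,x_1)=f_{10}(x_1)+\min\{f_{20}(s,x_1,x_2)\mid x_2\in\Gamma(s,x_1)\}$$

if $x_1\in K_1$ and $s\in\omega(x_1)$, and $Q(s,x_1)=+\infty$ otherwise. After a null set is discarded, the functions $Q(s,\cdot)$ are closed, proper and convex, and their domains are bounded and have a point in common. The measurability of $Q$, and of the solutions below, follows from the usual rules for normal integrands [2, Chap. 14].

Examples 1 and 2 of [1] compare a nonatomic program with a discrete version whose atoms have equal masses. Let us form such a discrete version of P by drawing $s_1,\dots,s_N$ independently from $\sigma$ and assigning them masses $p_j>0$ of sum 1. Its first-stage problem is to

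$$\text{minimize}\quad\sum_{j=1}^Np_jQ(s_j,x_1)\quad\text{over }x_1\in R^n.\tag{1.3}$$

The induced feasible set of the discrete program is the same for every choice of $p$, so the masses appear to have a bearing on cost alone. The question studied here is whether that is so. *Can the choice of masses decide whether the solution of (1.3) nearly satisfies the induced constraints of* P?

Let $\pi$ be uniformly distributed on the unit simplex of $R^N$, independently of the sample. For $0\leq\delta\leq1$ put

$$p_j^\delta=(1-\delta)/N+\delta\pi_j,\tag{1.4}$$

and let $x^{N,\delta}$ be the solution of least Euclidean norm of (1.3) with these masses. The case $\delta=0$ is the usual sample average approximation. The symbols Prob and E refer to both the sample and the masses. Our principal theorem reads as follows.

**THEOREM 1.** *Suppose that* P *is feasible and that $C_1$ and $C_2$ are bounded. Then for every $N\geq1$,*

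$$\mathrm E\,V(x^{N,1})\leq\frac{4n}{N+1}.\tag{1.5}$$

*Moreover, for $0<\delta\leq1$ and $\varepsilon>0$,*

$$\operatorname{Prob}\{V(x^{N,\delta})>\varepsilon\}\leq(126/\delta)^{2n}e^{-\varepsilon N/2},\tag{1.6}$$

$$\mathrm E\,V(x^{N,\delta})\leq\frac{4n\log(126/\delta)+2}{N}.\tag{1.7}$$

In §4 we show that, for $n\geq2$, the worst case of $\mathrm E\,V(x^{N,\delta})$ is at least $\min\{1/8,\ n\log(e/\delta)/(384N)\}$. We also give a single program with $n=2$ in which, almost surely, $V(x^{N,0})=1$ for all large $N$. Equal masses therefore carry no general guarantee, while a perturbation as small as $\delta=N^{-10}$ already gives $O(n\log N/N)$.

When the objective does not depend on the sample, Calafiore and Campi [3] proved the bound $n/(N+1)$, and Campi and Garatti [4] found the sharp tail estimate. That theory, including its recent form in [5], rests on the existence of a few scenarios which determine the decision. In (1.3) every scenario can move the solution through its cost.

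The earlier bounds for (1.3) concern equal masses and require structure in the second stage. Liu [6] treats domains that are intersections of members of finitely many nested families and, under regularity conditions, solutions interior to the feasible set. Chen and Luedtke [7] treat linear programs and obtain a sample size growing like $n_1n_2$. They remark that their computations suggest the factor $n_2$ may be unnecessary. Lam and Li [8] give a bound in terms of the Vapnik–Chervonenkis dimension of the sets $\omega(x_1)$, which can be infinite for $n=2$. In Theorem 1 only $n_1$ appears. The Example in §4 shows that with equal masses the dependence on the size of the second stage is real, even for linear programs.

One can also bring (1.3) under [3] by discarding the costs of a fraction $\delta$ of the scenarios while keeping their constraints. The resulting bound is $n/(\delta N+1)$, with $1/\delta$ in the place of our logarithm.

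Several of the tools are borrowed. Uniform random masses are Rubin's Bayesian bootstrap [9], applied to optimization problems by Newton and Raftery [10]. The study of a worst case under small perturbations follows Spielman and Teng [11]. The change of variables in Lemma 2 is the one used for objective perturbation in differential privacy [12]. The last step in proving (1.6) is the sample compression argument of Littlestone and Warmuth; see [13], and [14] for a randomized version. The new ingredients are the inequalities in Theorems 2 and 3, which hold for arbitrary convex functions with attained minima.

## 2. Random masses and the deletion of a scenario.

In this section the sample is fixed. Let $F_1,\dots,F_N$ be closed proper convex functions on $R^n$. For $w\in R^N_+\setminus\{0\}$, form $\sum w_jF_j$, *omitting* the terms with $w_j=0$. We assume that each such sum attains a finite minimum, as it does when $F_j=Q(s_j,\cdot)$. Let $x(w)$ be its minimizer of least norm. Then $x(\lambda w)=x(w)$ for $\lambda>0$.

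Three facts on log-concave functions will be needed.

* **(L1)** (Prékopa [15].) Integrating out some of the variables of a log-concave function leaves a log-concave function. In particular, a linear image of a log-concave distribution has a log-concave density on the affine hull of its support.
* **(L2)** (Brascamp and Lieb [16].) A probability density on $R$ which is the product of $e^{-t^2/2}$ and a log-concave function has variance at most 1.
* **(L3)** (Fradelizi [17].) A log-concave probability density $f$ on $R^d$ with mean $m$ satisfies $\sup f\leq e^df(m)$.

We begin by smoothing. Write $F_j=\sup_{i\geq1}a_{ji}$ with $a_{ji}$ affine, and for $k\geq1$ and $\eta>0$ set

$$F_j^{k\eta}(x)=\frac1k\log\Big(\frac1k\sum_{i=1}^ke^{ka_{ji}(x)}\Big)+\eta|x|^2.$$

These functions are smooth, with Hessians at least $2\eta I$. For $z\in R^n$, let $x_{k\eta}(w,z)$ be the minimizer of $\sum_jw_jF_j^{k\eta}(x)-z\cdot x$.

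**LEMMA 1.** *For every $w\in R^N_+\setminus\{0\}$,*

$$\lim_{\eta\downarrow0}\ \lim_{k\to\infty}\ \lim_{z\to0}\ x_{k\eta}(w,z)=x(w).$$

*Proof.* By strong convexity the inner limit is $x_k=x_{k\eta}(w,0)$. We may now suppose $\sum w_j=1$. Let $F=\sum w_jF_j$, and let $x_\eta$ minimize $F+\eta|\cdot|^2$, with value $v$. The logarithmic term in $F_j^{k\eta}$ lies between $\max_{i\leq k}a_{ji}-(\log k)/k$ and $F_j$. Hence

$$\sum_jw_j\max_{i\leq l}a_{ji}(x_k)+\eta|x_k|^2\leq v+(\log k)/k\quad\text{for }k\geq l.$$

Taking $l=1$ shows that the sequence $x_k$ is bounded. Letting $k\to\infty$ and then $l\to\infty$ shows that its only cluster point is $x_\eta$.

Finally, $F(x_\eta)+\eta|x_\eta|^2\leq\min F+\eta|x(w)|^2$. Thus $|x_\eta|\leq|x(w)|$, and every cluster point of $x_\eta$ as $\eta\downarrow0$ minimizes $F$. Such a point must be $x(w)$. ∎

From now on $\alpha$ ranges over the vectors of $N$ nonnegative integers with sum $n$, and $w^\alpha=\prod w_j^{\alpha_j}$. Each such monomial involves at most $n$ of the $N$ variables. Let $\zeta$ be a standard normal vector in $R^n$, independent of everything else, and let $\gamma_\tau$ be the density of $\tau\zeta$, where $\tau>0$.

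**LEMMA 2.** *Fix $k$ and $\eta$, and let $G(x)$ be the $n\times N$ matrix with columns $\nabla F_j^{k\eta}(x)$. There are continuous functions $d_\alpha\geq0$ on $R^n$ such that, for every random vector $w$ in $R^N_+\setminus\{0\}$, the point $x_{k\eta}(w,\tau\zeta)$ has the density*

$$x\mapsto\sum_\alpha d_\alpha(x)\,\mathrm E\big[w^\alpha\gamma_\tau(G(x)w)\big].\tag{2.1}$$

*Proof.* For fixed $w$, the map $z\mapsto x_{k\eta}(w,z)$ is the inverse of the diffeomorphism $x\mapsto G(x)w$ of $R^n$. The conditional density given $w$ is therefore

$$\gamma_\tau(G(x)w)\,\det\Big(\sum_jw_j\nabla^2F_j^{k\eta}(x)\Big).$$

The determinant is a homogeneous polynomial $\sum d_\alpha(x)w^\alpha$ of degree $n$. Write each Hessian as a sum of matrices $vv^T$. The Cauchy–Binet formula then expresses each $d_\alpha(x)$ as a sum of squares of determinants. ∎

The next lemma is the source of the constant in (1.5).

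**LEMMA 3.** *Let $N\geq2$, let $G$ be any $n\times N$ matrix, and give $R^N_+$ the probability density proportional to $w^\alpha e^{-W(w)}$, where*

$$W(w)=\sum_jw_j+\tfrac12|Gw|^2.$$

*Let $m_j$ be the mean of $w_j$, and let $r_j$ be the value at $0$ of its marginal density, taken continuous on $[0,\infty)$. Then*

$$\sum_{j=1}^N\sqrt{m_jr_j}\geq N-2n.\tag{2.2}$$

*Proof.* The marginal density of $w_j$ is $t^{\alpha_j}\psi_j(t)$, where $\psi_j$ is positive, smooth, bounded by a multiple of $e^{-t}$, and log-concave by (L1). Differentiation under the integral gives

$$\mathrm E[\partial_jW(w)\mid w_j=t]=-\psi_j'(t)/\psi_j(t),$$

a nondecreasing function of $t$. Consequently

$$c_j:=\operatorname{Cov}(w_j,\partial_jW(w))\geq0\quad\text{for every }j.\tag{2.3}$$

Since $\nabla W(w)$ differs from $G^TGw$ by a constant vector,

$$\sum_{j=1}^Nc_j=\sum_{i=1}^n\operatorname{Var}\big((Gw)_i\big)\leq n.\tag{2.4}$$

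Indeed, unless the $i$th row of $G$ vanishes, (L1) shows that the density of $(Gw)_i$ is $e^{-t^2/2}$ times a log-concave function, and (L2) applies.

If $\alpha_j=0$, then $\psi_j$ is itself the marginal density, and integration by parts yields

$$c_j=-\int_0^\infty(t-m_j)\psi_j'(t)\,dt=1-m_jr_j.$$

For such $j$ we have $0\leq m_jr_j\leq1$ by (2.3), so that $\sqrt{m_jr_j}\geq1-c_j$. There are at least $N-n$ such indices. Summing over them and using (2.3) and (2.4), we obtain (2.2). ∎

Let $\bar x=x(\pi)$, with $\pi$ uniform on the simplex. Let $\bar x^j=x(\pi^j)$, with $\pi^j$ uniform on the face where the $j$th coordinate vanishes. In computing $\bar x^j$, both the cost and the constraints carried by $F_j$ are ignored.

**THEOREM 2.** *Let $N\geq2$. Let $\chi\geq0$ be a bounded Borel function on $R^n$, and let $\varphi_1,\dots,\varphi_N$ be Borel functions on $R^n$ with values in a compact subinterval of $(0,\infty)$. Then*

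$$\frac1N\sum_{j=1}^N\mathrm E\big[\chi(\bar x^j)\varphi_j(\bar x^j)\big]+\mathrm E\Big[\chi(\bar x)\sum_{j=1}^N\frac{\pi_j}{\varphi_j(\bar x)}\Big]\geq2\Big(1-\frac{2n}N\Big)\mathrm E\,\chi(\bar x).\tag{2.5}$$

*Proof.* Suppose first that $\chi$ and the $\varphi_j$ are continuous. Let $w$ have independent exponential coordinates of mean 1, and let $w^j$ be $w$ with its $j$th coordinate replaced by 0. Put

$$X=x_{k\eta}(w,\tau\zeta),\qquad X^j=x_{k\eta}(w^j,\tau\zeta),$$

$$q_\alpha(x)=d_\alpha(x)\,\mathrm E[w^\alpha\gamma_\tau(G(x)w)].$$

Let $m_j^\alpha(x)$ and $r_j^\alpha(x)$ be the numbers of Lemma 3 for the matrix $G(x)/\tau$. Lemma 2 and the conditional density in its proof show the following:

* $X$ has density $\sum_\alpha q_\alpha$;
* the measure $B\mapsto\mathrm E[w_j;\,X\in B]$ has density $\sum_\alpha q_\alpha m_j^\alpha$;
* $X^j$ has density $\sum_\alpha q_\alpha r_j^\alpha$.

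For the last assertion, note that the exponential density equals 1 at the origin. Thus $\mathrm E[(w^j)^\alpha\gamma_\tau(Gw^j)]$ is the integral of $w^\alpha\gamma_\tau(Gw)\exp(-\sum w_i)$ over the face $w_j=0$ of the orthant.

Since $\varphi r+m/\varphi\geq2\sqrt{mr}$, Lemma 3 gives

$$\begin{aligned}\sum_j\mathrm E[(\chi\varphi_j)(X^j)]+\mathrm E\Big[\chi(X)\sum_j\frac{w_j}{\varphi_j(X)}\Big]&=\int\chi\sum_\alpha q_\alpha\sum_j\Big(\varphi_jr_j^\alpha+\frac{m_j^\alpha}{\varphi_j}\Big)dx\\&\geq2(N-2n)\,\mathrm E\,\chi(X).\end{aligned}$$

Let $\tau\downarrow0$, then $k\to\infty$, then $\eta\downarrow0$. By Lemma 1 and dominated convergence, the inequality between the extreme members persists with $x(w)$ and $x(w^j)$ in place of $X$ and $X^j$. The vector $w/\sum w_i$ is uniform on the simplex and independent of $\sum w_i$, which has mean $N$. Likewise $x(w^j)$ has the law of $\bar x^j$. Division by $N$ gives (2.5).

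Borel functions $\chi$ and $\varphi_j$ are limits of continuous functions with the same bounds, almost everywhere for the sum of the laws of $\bar x,\bar x^1,\dots,\bar x^N$. The general case follows by dominated convergence. ∎

## 3. Domination by smaller samples.

We keep the functions $F_j$ of §2. For nonempty $A\subset\{1,\dots,N\}$, let $\mu_A$ be the law of $x(w)$ when $w$ is uniform on the face of the simplex spanned by $A$. Let $\mu^\delta$ be the law of $x(p^\delta)$. Although no part of the sample need determine the solution, the law of the solution is dominated by laws which each use only a part.

**THEOREM 3.** *For $0<\delta\leq1$ and $2n\leq M\leq N$, one has the inequality of measures*

$$\mu^\delta\leq\Big(\frac e\delta\Big)^{2n}\Big(\frac{eN}M\Big)^{4n}\binom NM^{-1}\sum_{|A|=M}\mu_A.\tag{3.1}$$

*Proof.* Let $|A|=m>2n$. Apply Theorem 2 to the functions indexed by $A$, with every $\varphi_j$ equal to the constant $m/(m-2n)$. The result is

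$$\mu_A\leq\Big(\frac m{m-2n}\Big)^2\frac1m\sum_{j\in A}\mu_{A\setminus\{j\}}.$$

We iterate this from $m=N$ down to $m=M+1$. Successive uniform deletions leave a uniformly distributed subset of size $M$, and

$$\prod_{m=M+1}^N\frac m{m-2n}=\binom N{2n}\Big/\binom M{2n}\leq\Big(\frac{eN}M\Big)^{2n}.$$

It remains only to show that

$$\mu^\delta\leq(e/\delta)^{2n}\mu^1.\tag{3.2}$$

Let $L$ be a linear map on $R^N$ of rank at most $2n$. By (L1), $L\pi$ has a log-concave density $f$ on an affine set of dimension $d\leq2n$. If $\bar y$ is its mean, then $Lp^\delta=(1-\delta)\bar y+\delta L\pi$. The density of $Lp^\delta$ at $y=(1-\delta)\bar y+\delta y'$ is $\delta^{-d}f(y')$. On the other hand, by (L3),

$$f(y)\geq f(\bar y)^{1-\delta}f(y')^\delta\geq e^{-d}f(y').$$

Hence every Borel function $\Phi\geq0$ satisfies

$$\mathrm E\,\Phi(Lp^\delta)\leq(e/\delta)^{2n}\,\mathrm E\,\Phi(L\pi),\tag{3.3}$$

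the case $d=0$ being trivial.

For fixed $x$ and $\alpha$, the expression $w^\alpha\gamma_\tau(G(x)w)$ depends on $w$ through at most $2n$ linear forms: the coordinates occurring in $w^\alpha$, and the rows of $G(x)$. Thus (3.3) applies to each term of (2.1). Since $d_\alpha\geq0$, we get

$$\mathrm E\,\chi(x_{k\eta}(p^\delta,\tau\zeta))\leq(e/\delta)^{2n}\,\mathrm E\,\chi(x_{k\eta}(\pi,\tau\zeta))$$

for all bounded continuous $\chi\geq0$. Passing to the limit by Lemma 1 proves (3.2). ∎

We now let the sample be random again.

**COROLLARY 3.** *Let $\Omega$ be any measurable subset of $S\times R^n$, and put $V_\Omega(x)=\sigma\{s\mid(s,x)\notin\Omega\}$. Then for $0<\delta\leq1$ and $\varepsilon>0$,*

$$\operatorname{Prob}\{(s_j,x^{N,\delta})\in\Omega\text{ for all }j,\text{ and }V_\Omega(x^{N,\delta})>\varepsilon\}\leq(126/\delta)^{2n}e^{-\varepsilon N/2}.\tag{3.4}$$

*Proof.* We may assume $\varepsilon<1$. If $N<4n$, the right side exceeds 1. Otherwise take $M=\lfloor N/2\rfloor$, so that $M\geq2n$ and $N/M\leq5/2$. Let $F_j=Q(s_j,\cdot)$ and

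$$B=\{x\mid V_\Omega(x)>\varepsilon,\ (s_j,x)\in\Omega\text{ for all }j\}.$$

The left side of (3.4) is $\mathrm E\,\mu^\delta(B)$. For $|A|=M$, the measure $\mu_A$ depends only on the $s_j$ with $j\in A$. Integrating first over the remaining scenarios, we find

$$\mathrm E\,\mu_A(B)\leq(1-\varepsilon)^{N-M}\leq e^{-\varepsilon N/2}.$$

Now use (3.1) and $e(5e/2)^2<126$. ∎

No convexity is required of $\Omega$. It could, for instance, express the existence of an integer recourse, or of a recourse within a given budget.

*Proof of Theorem 1.* Corollary 3 with $\Omega=\{(s,x)\mid s\in\omega(x)\}$ gives (1.6), because $x^{N,\delta}$ has recourse in every sampled scenario. Integrating over $\varepsilon$ the smaller of 1 and the bound (1.6) gives (1.7).

For (1.5), draw $N+1$ scenarios and apply Theorem 2 to the functions $F_j=Q(s_j,\cdot)$. Take $\chi=1$, and let $\varphi_j$ equal 1 on $\operatorname{dom}F_j$ and $\kappa\in(0,1)$ elsewhere. Almost surely $\bar x$ lies in every domain, so the second term of (2.5) equals 1. Letting $\kappa\downarrow0$, we obtain for each fixed sample

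$$\sum_{j=1}^{N+1}\operatorname{Prob}\{\bar x^j\notin\operatorname{dom}F_j\mid s_1,\dots,s_{N+1}\}\leq4n.\tag{3.5}$$

The point $\bar x^j$ belongs to $K_1$, is independent of $s_j$, and has the law of $x^{N,1}$. Each term in (3.5) therefore has expectation $\mathrm E\,V(x^{N,1})$. ∎

Theorem 2 also controls the cost of the solution.

**PROPOSITION.** *Suppose in addition that $Q\geq0$. For $\lambda>0$ let $Q_\lambda=\lambda Q/(\lambda+Q)$, with the value $\lambda$ where $Q=+\infty$. Then*

$$\mathrm E\int_SQ_\lambda(s,x^{N,1})\,\sigma(ds)\leq\inf\mathrm P+\frac{4n\lambda}{N+1}.\tag{3.6}$$

*Proof.* Repeat the last argument with $\varphi_j=\max\{\kappa,\lambda/(\lambda+F_j)\}$. Then $1/\varphi_j\leq1+F_j/\lambda$. Comparing $\bar x$ with any feasible solution of P gives $\mathrm E\sum\pi_jF_j(\bar x)\leq\inf\mathrm P$. Thus the second term of (2.5), averaged over the sample, is at most $1+(\inf\mathrm P)/\lambda$. As $\kappa\downarrow0$, the average of the first term tends to $1-\lambda^{-1}\mathrm E\int Q_\lambda(s,x^{N,1})\,\sigma(ds)$. Rearranging yields (3.6). ∎

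For instance, suppose the finite values of $Q$ lie in $[0,1]$, so that $Q\leq Q_\lambda+1/\lambda$ wherever $Q$ is finite. Charge each failure the penalty $\lambda=\sqrt{(N+1)/(4n)}$. The expected cost of $x^{N,1}$, penalties included, is then at most $\inf\mathrm P+4\sqrt{n/(N+1)}$.

## 4. Analysis of equal and nearly equal masses.

For $n=1$ no randomization is needed. Among $N+1$ closed intervals with a common point, at most two fail to contain the intersection of the others, and hence $\mathrm E\,V(x^{N,\delta})\leq2/(N+1)$ for every $\delta$.

For $n\geq2$ the solution can record which scenarios were drawn, and the induced constraints can read that record. Solutions which encode the sample are familiar from lower bounds for empirical minimization in high dimension [18]. Here two dimensions suffice.

Let $\Pi=\{(t,u)\in R^2\mid u\geq t^2\}$. The closed unit disc $U$ with center $b=(0,2)$ lies in the interior of $\Pi$. For compact $T\subset R$, possibly empty, define

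$$H(T)=\operatorname{co}\big(U\cup\{(t,t^2)\mid t\in T\}\big),$$

$$h_T(x)=\inf\{\lambda>0\mid x-b\in\lambda(H(T)-b)\}-1.$$

The function $h_T$ is convex, satisfies $-1\leq h_T(x)\leq|x-b|-1$, and is nonpositive exactly on $H(T)$. We shall use two elementary facts:

$$(t,t^2)\in H(T)\quad\text{if and only if}\quad t\in T;\tag{4.1}$$

$$u-2\theta t\ \text{ attains its minimum over }\Pi\text{ only at }(\theta,\theta^2).\tag{4.2}$$

The first holds because the points of the parabola are extreme in $\Pi$. In the next two proofs $m_1=0$, $m_2=1$ and $C_2=\{0\}$, and strict feasibility follows from $h_T(b)=-1$.

**THEOREM 4.** *Let $n\geq2$, $N\geq1$ and $0\leq\delta\leq1$. There is a strictly feasible program, with $C_1$ and $C_2$ bounded and with linear costs, for which*

$$\mathrm E\,V(x^{N,\delta})\geq\min\Big\{\frac18,\ \frac{n\log(e/\delta)}{384N}\Big\}.\tag{4.3}$$

*For $\delta=0$ the right side is to be read as $1/8$.*

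*Proof.* Let $\ell=\max\{1,\lfloor\log_{32}(1/\delta)\rfloor\}$, with $\ell=\infty$ for $\delta=0$, and put

$$r=\min\{\lfloor n/2\rfloor,4N\},\qquad k=\min\{\ell,\lfloor4N/r\rfloor\}.$$

Then $\min\{2N,n\ell/3\}\leq rk\leq4N$ and $\log(e/\delta)\leq8\ell$. It is therefore enough to obtain the lower bound $rk/(16N)$.

The first stage consists of $r$ blocks $(t_a,u_a)$, each confined by $C_1$ to $\Pi\cap\{u\leq k^2+3\}$. Any remaining coordinates are fixed at 0. The first-stage cost is $\sum u_a$. For $a\leq r$ and $i\leq k$ there is a scenario $(a,i)$ of probability $1/(4N)$, in which

$$f_{20}=-2Nc_it_a,\qquad f_{21}=h_{T_i}(t_a,u_a).$$

The rest of the probability goes to an idle scenario with $f_{20}=0$ and $f_{21}=-1$. We must choose the numbers $c_i\in[0,1]$ and the sets $T_i$.

Problem (1.3) separates into blocks. Fix a block $a$, and let $\nu_i$ be the number of times $(a,i)$ is drawn. Then $\operatorname{Prob}\{\nu_i>0\}\leq1/4$. We shall arrange that, for each $i$, the solution has no recourse in $(a,i)$ with probability at least $1/4$. Summation over the scenarios will then finish the proof.

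If $k=1$, take $c_1=0$ and $T_1=\emptyset$. When $\nu_1=0$, the solution in the block is $(0,0)\notin H(T_1)$, as required.

Let $k\geq2$. Then $\delta\leq32^{-k}$, so $2\delta k\leq16^{-k}$. The set $\mathcal N$ of nonnegative integer vectors in $R^k$ with sum at most $k$ has $\binom{2k}k\leq4^k$ elements. For distinct $\nu',\nu''\in\mathcal N$ and $c$ uniform in $[0,1]^k$, the inequality $|(\nu'-\nu'')\cdot c|\leq16^{-k}$ has probability at most $2\cdot16^{-k}$. There are fewer than $16^k/2$ unordered pairs. Hence we can fix $c$ so that the intervals

$$I_{\nu'}=[\nu'\cdot c-\delta k,\ \nu'\cdot c+\delta k],\qquad\nu'\in\mathcal N,$$

are disjoint. Let $T_i$ be the union of those with $\nu'_i>0$.

Let $J$ be the set of indices $j$ for which $s_j$ belongs to the block, say $s_j=(a,i(j))$. Both $\sum\nu_i$ and $\sum_{j\in J}N\pi_j$ have mean $k/4$. By Markov's inequality, the event $\mathcal E$ that both are at most $k$ has probability at least $1/2$. The objective in the block is $u-2\theta t$, where

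$$\theta=(1-\delta)\,\nu\cdot c+\delta\sum_{j\in J}N\pi_jc_{i(j)}.$$

On $\mathcal E$ we have $\theta\in I_\nu\cap[0,k]$, and so $\theta\in T_i$ exactly when $\nu_i>0$. By (4.1) and (4.2), the unique solution in the block is then $(\theta,\theta^2)$, and it has no recourse in any $(a,i)$ with $\nu_i=0$. Finally, $\operatorname{Prob}(\mathcal E\cap\{\nu_i=0\})\geq1/4$. ∎

The program in Theorem 4 varies with $N$. For equal masses a single program will do, and the failure is total.

**THEOREM 5.** *There is a strictly feasible program on a nonatomic probability space, with $n=2$, with $C_1$ and $C_2$ bounded and with linear costs, which has the following property. Almost surely, for all large $N$, the point $x^{N,0}$ is the only solution of (1.3) with equal masses, and*

$$\omega(x^{N,0})=\{s_1,\dots,s_N\}.\tag{4.4}$$

*In particular, $V(x^{N,0})=1$ for all large $N$.*

*Proof.* We need a Cantor set which is linearly independent over the rationals. Such sets go back to von Neumann [19], and one can be obtained as follows. Enumerate the finite binary words as $v_1,v_2,\dots$. For an infinite binary sequence $\xi$, let $c(\xi)$ be the sum of $2^{-k^2}$ over those $k$ for which $v_k$ is an initial segment of $\xi$. The map $c$ is continuous, with values in $[0,1]$.

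Consider a finite relation $\sum a_ic(\xi_i)=0$ with distinct $\xi_i$ and integers $a_i$. It has the form $\sum b_k2^{-k^2}=0$ with bounded integers $b_k$. The integers

$$2^{K^2}\sum_{k\leq K}b_k2^{-k^2}=-2^{K^2}\sum_{k>K}b_k2^{-k^2}$$

tend to 0. The partial sums therefore vanish eventually, and so do the $b_k$. But $b_k=a_i$ whenever $v_k$ is a sufficiently long initial segment of $\xi_i$. Hence every $a_i$ is 0.

Thus $c$ is injective, and its range $S$ is compact and rationally independent. Let $\sigma$ be the image under $c$ of fair coin tossing. It is nonatomic. Denote its mean by $m$.

For $s\in S$, let $T(s)$ consist of $m$ and of all numbers

$$t=(s+s_2'+\dots+s_M')/M\quad\text{with }M\geq1,\ s_i'\in S,\ |t-m|\leq M^{-1/3}.$$

The part of the graph of $T$ belonging to a given $M$ is compact and lies within $M^{-1/3}$ of $S\times\{m\}$. So the whole graph is compact. By Carathéodory's theorem the same is true for $s\mapsto H(T(s))$. It follows that $h_{T(s)}(x)$ is lower semicontinuous in $s$, and hence measurable. Define

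$$C_1=\Pi\cap\{u\leq3\},\qquad f_{10}=u,\qquad f_{20}=-2st,\qquad f_{21}=h_{T(s)}(t,u).$$

Let $\theta_N=(s_1+\dots+s_N)/N$. Hoeffding's inequality, the Borel–Cantelli lemma and the absence of atoms show that, almost surely, $0<|\theta_N-m|\leq N^{-1/3}$ for all large $N$. For such $N$ we have $\theta_N\in T(s_j)$ for every $j\leq N$. By (4.1) and (4.2), the unique solution is $(\theta_N,\theta_N^2)$.

If this point has recourse in $s$, then $\theta_N\in T(s)\setminus\{m\}$. Hence

$$M(s_1+\dots+s_N)=N(s+s_2'+\dots+s_M')$$

for some $M$ and some $s'_i\in S$. Rational independence forces $s$ to be one of the $s_j$. ∎

In this program $(m,m^2)$ is feasible and minimizes the expected cost over all of $C_1$. The zero multiplier therefore solves the basic dual problem of [1]. So the failure in (4.4) can occur even when no singular multiplier is needed.

We end with a linear program. It uses the sawtooth representation of $t^2$ due to Yarotsky [20], which was brought into optimization in [21].

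*Example.* Take any $r,k\geq1$ with $rk\leq4N$, and use the scenarios and probabilities of Theorem 4. Let $q\geq2$ be the least integer such that $\beta=2^q$ satisfies $2^\beta\geq4k$. Put

$$n_1=2r,\qquad n_2=qk,\qquad C_1=[0,1]^{n_1},\qquad C_2=[0,1]^{n_2}.$$

The costs are those of Theorem 4, with $c_i=\beta^{-i}$. The idle scenario imposes no constraint. In scenario $(a,i)$, write $(t,u)=(t_a,u_a)$ and $\xi_0=t$. The recourse $(\xi_1,\dots,\xi_{n_2})$ must satisfy the $2n_2+2$ inequalities

$$\xi_l\leq2\xi_{l-1},\qquad\xi_l\leq2-2\xi_{l-1}\qquad(l=1,\dots,n_2),$$

$$u\geq t-\sum_{l=1}^{n_2}4^{-l}\xi_l,\qquad\xi_{q(i-1)+1}\geq2/\beta.$$

Let $g(\xi)=\min\{2\xi,2-2\xi\}$ and $\psi(\xi)=\xi-\xi^2$. Then $4\psi=g+\psi\circ g$, and $\xi+\psi(\xi)$ is strictly increasing on $[0,1]$. The constraints thus imply $4\psi(\xi_{l-1})\geq\xi_l+\psi(\xi_l)$, with equality exactly when $\xi_l=g(\xi_{l-1})$. Summation gives

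$$\psi(t)\geq\sum_l4^{-l}\xi_l+4^{-n_2}\psi(\xi_{n_2}).$$

Hence recourse requires $u\geq t^2$, and $u=t^2$ requires $\xi_l=2\operatorname{dist}(2^{l-1}t,\mathbb Z)$ for all $l\geq1$. Conversely, if $2^{n_2}t$ is an integer, these values give $\psi(\xi_{n_2})=0$ and permit $u=t^2$.

Now let $\theta=\sum\nu_i\beta^{-i}$, with integers $0\leq\nu_i<\beta/2$. By the foregoing, $(\theta,\theta^2)$ has recourse in $(a,i)$ if and only if $\operatorname{dist}(\beta^{i-1}\theta,\mathbb Z)\geq1/\beta$, that is, if and only if $\nu_i>0$. Taking all $\nu_i=1$ shows that the program is feasible.

Let the $\nu_i$ be the sample counts in the block. We have $\operatorname{Prob}\{\nu_i\geq\beta/2\}\leq4^{-\beta/2}\leq1/(4k)$, so with probability at least $3/4$ all the counts are below $\beta/2$. Assume this, and use equal masses. If $\nu\neq0$, the solution in the block is $(\theta,\theta^2)$ by (4.2). If $\nu=0$, it has $u=0$, and then it has no recourse in any scenario of the block. Each scenario $(a,i)$ therefore lacks recourse with probability at least $3/4-1/4$. Together with Theorem 1, this gives

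$$\mathrm E\,V(x^{N,0})\geq\frac{rk}{8N}=\frac{n_1n_2}{16qN},\qquad\text{whereas}\qquad\mathrm E\,V(x^{N,1})\leq\frac{4n_1}{N+1}.\tag{4.5}$$

Here $q=O(\log\log n_2)$ as $n_2\to\infty$. Up to this factor, the product $n_1n_2$ found in [7] is unavoidable in the worst case for equal masses. With random masses the factor $n_2$ disappears.

## 5. Conclusion.

For feasible programs with bounded decision sets and $n\geq2$, Theorems 1 and 4 show that the worst-case expected probability of failure of $x^{N,\delta}$ lies between two absolute constant multiples of

$$\min\Big\{1,\ \frac{n\log(e/\delta)}N\Big\}.$$

For fixed $n\geq2$ and a sequence $\delta_N$, this worst case tends to zero if and only if $\log(1/\delta_N)=o(N)$. We have not determined the best constants; in particular, the 4 in (1.5) may not be optimal.

It was observed in [1, §4] that finitely many induced constraints suffice to represent those binding at a minimum. Theorem 5 shows that this fact alone does not make a sampled solution reliable, since the costs can steer the solution to a point feasible only for the scenarios drawn. With uniform random masses, inequality (3.5) supplies what is missing: in every sample, the expected number of scenarios which would lose their recourse on being left out is at most $4n$. Only the probabilities in the discrete program need to be changed. Its size and its constraints stay as they were.
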